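# Learning a Gaussian in Arbitrary Noise at Almost Every Mixing Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quasi-polynomial time algorithm for finding a Gaussian with unknown mean and covariance that has been mixed, with small weight $w\ge\alpha$, into an arbitrary distribution on $\mathbb R^n$. For every Gaussian and every noise distribution, the algorithm succeeds for all $w$ outside a set of measure $\rho$. It returns at most $4/\alpha$ Gaussians, one of which has overlap $\alpha^{O(1)}$ with the true one. The running time is $\exp(\mathrm{polylog}(n\kappa/\alpha\rho))$, where $\kappa$ bounds the condition number and the size of the mean. Earlier algorithms take time $n^{\mathrm{poly}(1/\alpha)}$, and statistical query lower bounds indicate that this is necessary for the worst weight. Thus the exponential hardness of list-decodable covariance estimation and linear regression disappears when one real number is slightly perturbed.

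## 1 Introduction

Suppose that each sample comes with probability $w$ from an unknown Gaussian $P=N(\mu,\Sigma)$ in $\mathbb R^n$, and otherwise from a distribution $O$ about which nothing is known. We see only the mixture
$$M_w=wP+(1-w)O$$
and want to find $P$. The noise $O$ might be the other components of a mixture model, of any number and shape, or it might be designed by someone who knows $P$.

When $w$ is small the answer need not be unique, so one asks for a short list of candidates [6]. A natural measure of success is the *overlap*
$$\mathrm{ov}(P,P')=\int\min(P,P')=1-d_{TV}(P,P').$$
Here and below, a Gaussian is identified with its density. A candidate with non-negligible overlap must have roughly the right variance in every direction. The difficult directions are those in which $P$ is thin, because the noise can fill in the space around $P$.

### 1.1 Previous work

Vempala and Wang [23] showed that the top singular subspace of a mixture of spherical distributions contains all the means, whatever the mixing weights. They ended by discussing noise, and by asking whether their approach can be adapted to non-spherical Gaussians. The problem above combines these two questions.

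When the covariance is known, the mean can be list-decoded in quasi-polynomial time [13, 19]. For unknown covariance, Ivkov and Kothari [17] obtain overlap depending only on $\alpha$, in time $n^{\mathrm{poly}(1/\alpha)}$. They need no bound on the condition number and allow a stronger form of corruption than we do. Algorithms for the special case of linear regression have the same form of running time [18, 21]. The polynomial-time spectral algorithm of [10] has a one-sided guarantee in relative Frobenius norm, which does not detect thin directions. Even when all components are Gaussian, the recent density estimator of Chen and Kalavasis [7] has an exponent polynomial either in $1/\alpha$ or in the condition number.

There is evidence that these bounds cannot be much improved. Statistical query algorithms need complexity $n^{\mathrm{poly}(1/\alpha)}$ for list-decodable regression [11] and $n^{\Omega(k)}$ for mixtures of $k$ Gaussians [12]. The latter problem is also hard under lattice assumptions [4].

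Smoothed analysis avoids hard instances by perturbing the means or covariances of all components [1, 3, 15]. The role of the weights was brought out by Buhai and Steurer [5], who gave a quasi-polynomial algorithm for separated Gaussians with a common covariance and no small weights (see also [9]). None of these results allows most of the data to be arbitrary.

### 1.2 Our results

We assume known bounds
$$I\preceq\Sigma\preceq\kappa I,\qquad |\mu|^2\le\kappa,\qquad w\ge\alpha. \tag{1}$$
Our main result (Theorem 2) is that for every pair $(P,O)$ there is a set of exceptional weights, of Lebesgue measure at most $\rho$, outside which we find a list of at most $4/\alpha$ Gaussians containing one with
$$\mathrm{ov}(P,\hat P)\ge\alpha^{O(1)},\qquad\text{in time }\exp\big(\log^{O(1)}(n\kappa/\alpha\rho)\big).$$
So an adversary may choose $P$, $O$ and $w$, provided that $w$ is then perturbed by an inverse polynomial amount. For $\alpha=n^{-\Theta(1)}$ and polynomial $\kappa$, the running time falls from $\exp(n^{\Theta(1)})$ to quasi-polynomial.

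On the way we find a list of quasi-polynomial size in which some covariance is correct to a factor $1\pm\epsilon$ in every direction (Theorem 1). This is impossible for the worst weight, even with unlimited computation. Indeed, $N(0,2I)\ge\frac12N(0,2I-vv^T)$ for every unit vector $v$. The same mixture therefore arises from exponentially many incompatible choices of $P$.

The starting point is simple. A moment of $O+sP$ is an affine function of $s$, so the noise can cancel the contribution of $P$ at only one value of $s$. Two things stand in the way of using this.

1. Moments are useless until the sample has been filtered, and the filter depends on $s$. We use a filter that treats the noise almost exactly as it would if the Gaussian were absent (Section 3).
2. The algorithm is adaptive, so the value of $s$ at which cancellation occurs can itself depend on $s$. We show that each search direction lies near a circle that does not depend on $s$ (Section 4). Each step then reveals only logarithmically many bits about $s$, which is too few to steer the algorithm into a cancellation (Section 5).

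Several tools are adapted from earlier work. These are spectral outlier removal [14, 16], random contraction of tensors [2], the gradual removal of Gaussian noise as in diffusion methods [8], polynomial approximation of the square root of a density ratio [7], information bounds for adaptive data analysis [22], and list reduction [13].

## 2 The Algorithm

We write $|\cdot|$ for the Euclidean (Frobenius) norm of vectors, matrices and multilinear forms, and $C$ for absolute constants. Let $G=N(0,I)$. Norms $\|\cdot\|_p$ and inner products of functions are taken under $G$. We write $f^{=i}$ and $f^{\le i}$ for the parts of the Hermite expansion of $f$ of degree $i$ and at most $i$.

For a polynomial $q(\xi)$, put $H[q](x)=\mathrm E_{z\sim G}\,q(x+\sqrt{-1}\,z)$. This linear map sends monomials to Hermite polynomials and commutes with translations. We use two standard facts [20].

* A polynomial $g$ of degree $i$ has $\|g\|_p\le(p-1)^{i/2}\|g\|_2$ for $p\ge2$ (hypercontractivity).
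* The form $(v_1,\dots,v_i)\mapsto\langle f,H[\prod_l v_l\cdot\xi]\rangle$ has norm $\sqrt{i!}\,\|f^{=i}\|_2$.

Let $\mathcal S$ be the space of symmetric $(n+1)\times(n+1)$ matrices, and $D$ its dimension. We identify a pair $\theta=(b,E)$ with $\begin{pmatrix}E&b\\b^T&0\end{pmatrix}\in\mathcal S$, and put $P_\theta=N(b,I+E)$.

**Definition 1.** *A Gaussian $\hat P$ is a $(\gamma,B)$-estimate of a Gaussian $P$ if an affine map taking $\hat P$ to $G$ takes $P$ to $P_\theta$, with $\|E\|_{op}\le\gamma$ and $|\theta|\le B$.*

Given $\alpha,\rho,\epsilon\in(0,\frac12]$, let $L=\lceil C_0(\ln(n\kappa/\alpha\rho)+1/\epsilon)\rceil$ for a large constant $C_0$. Set
$$B=7\sqrt{\ln(4/\alpha)},\quad \gamma=L^{-61},\quad \lambda=\gamma^{35},\quad h=\gamma^{37},\quad R=\gamma^{-75},\quad m=\gamma^{-76},$$
$$N_0=\lceil400\rho^{-2}(2n+1)^{8m}\gamma^{-128m}\rceil,\qquad N=\lceil3N_0/\rho\rceil .$$
The exponents have not been optimized. Note that $3B\le\sqrt L$, and that $D$ and $2/\rho$ are at most $e^L$. Let
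$$\mathcal K=\{y=(b_y,E_y):\|E_y\|_{op}\le\gamma,\ |y|\le B\}.$$

**The filter** has parameters $d$ and $\Lambda$. Given a list of points, let $\nu$ put mass $1/N_0$ on each. Find weights $W\in[0,1]$ on the points that minimize $\int(1-W)^2d\nu$ subject to
$$\int Wg^2\,d\nu\le\Lambda^{16d}\|g\|_2^2\qquad\text{for all polynomials $g$ of degree at most }2d. \tag{2}$$
This bounds the top eigenvalue of a moment matrix, so the program is convex. The output is the polynomial $f$ of degree at most $d$ such that $\langle f,g\rangle=\int Wg\,d\nu$ whenever $\deg g\le d$.

The algorithm makes two kinds of moves, which use the following parameters.

| move | $d$ | $\Lambda$ | $j$ | $\omega$ |
|---|---|---|---|---|
| coarse | $2L^{122}$ | $L$ | uniform in $\{1,\dots,d/2\}$ | $1$ |
| fine | $2m$ | $\gamma^{-2}$ | $m$ | $\sqrt m$ |

Draw $N$ samples, and attach to each sample $x$ an independent vector $u_x\sim G$. One *run* on these data is as follows.

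**Algorithm.**

1. Keep a prefix of the sample, of uniformly random length. Set $\sigma^2=2^L$ and $y=0$, and let the *anchor* be $N(0,\sigma^2I)$. At all times, the *current estimate* is the Gaussian that equals $P_y$ in coordinates where the anchor is $G$.
2. For at most $R$ steps, choose uniformly among a coarse move, a fine move and cooling.

   *To move:*

   (a) Express the points $x+\sigma u_x$ in the anchor's coordinates. Then apply $x\mapsto A(x-b_y)$, where $A=(I+E_y)^{-1/2}$, so that the current estimate becomes $G$. Run the filter to get $f$.

   (b) For $U\in\mathcal S$ put $q_U(\xi)=\frac12(A\xi,\omega)^TU(A\xi,\omega)$. Define the symmetric form
   $$T_f(U_1,\dots,U_j)=\langle f,H[q_{U_1}\cdots q_{U_j}]\rangle .$$

   (c) Draw independent standard Gaussian $U_0,\dots,U_{j-1}\in\mathcal S$. Let $Y=T_f(U_1,\dots,U_{j-1},\cdot)\in\mathcal S$ and $Z=Y/|Y|+U_0/\sqrt D$.

   (d) In a coarse move let $Z'=Z$. In a fine move obtain $Z'$ by setting the last row and column of $Z$ to zero. Choose a random sign and replace $y$ by the point of $\mathcal K$ nearest to $y\pm hZ'$.

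   *To cool:* If $\sigma=0$, output the current estimate and stop. Otherwise lower $\sigma^2$ to the next term of $2^L,\dots,2,1,0$. Subtract the same multiple of $I$ from the covariance of the current estimate, in the original coordinates. Make the result the new anchor and set $y=0$.

A run is abandoned if any operation is undefined. The list consists of the outputs of $\exp(L^{O(1)})$ independent runs. Each run takes $\exp(L^{O(1)})$ operations on real numbers. It is enough to find a feasible $W$ whose value is within $\Lambda^{-16d}$ of the optimum, since this changes only the constants in Lemma 2.

## 3 The Filtered Moments

This section shows that the form $T_f$ is large in the direction of the current error. We begin with some estimates for density ratios. For $\theta=(b,E)$ write $\theta(\xi)=b\cdot\xi+\frac12\xi^TE\xi$.

**Lemma 1.** *Let $r\ge1$, $r^2\|E\|_{op}\le1/10$ and $F=P_\theta/G$.*

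*(a) $e^{|\theta|^2/5}\le\|F\|_2^2\le e^{C|\theta|^2}$ and $\mathrm E_G[1/F]\le e^{C|\theta|^2}$.*

*(b) $F=H[e^{\theta(\xi)}]$, with $H$ applied term by term. Both $\|F^{=i}\|_2$ and $\|(\sqrt F)^{=i}\|_2$ are at most $r^{-i}e^{Cr^4|\theta|^2}$.*

*Proof.* By Jensen's inequality,
$$\ln\|F\|_2^2\ge KL(P_\theta\|G)=\tfrac12\big(|b|^2+\mathrm{tr}E-\ln\det(I+E)\big)\ge|\theta|^2/5 .$$
For a quadratic $q$ whose Hessian has operator norm at most $1/2$, Gaussian integration gives $\ln\mathrm E_Ge^q\le\mathrm E_Gq+\mathrm E_G|\nabla q|^2$. The quadratic $\ell=\ln F$ has Hessian of norm at most $1/9$, and both $|\mathrm E_G\ell|$ and $\mathrm E_G|\nabla\ell|^2$ are at most $C|\theta|^2$. Taking $q=2\ell$ and $q=-\ell$ proves (a).

The generating function of the Hermite coefficients of $F$ is $\mathrm E_{P_\theta}e^{\xi\cdot x-|\xi|^2/2}=e^{\theta(\xi)}$. Replacing $(b,E)$ by $(rb,r^2E)$ therefore multiplies $F^{=i}$ by $r^i$, and (a) gives the bound for $F$. Finally, $\sqrt F=cP_{\theta'}/G$ with $c=\int\sqrt{P_\theta G}\le1$ and $\theta'=((2I+E)^{-1}b,\ (2I+E)^{-1}E)$. So the same bound applies to $\sqrt F$. □

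Put $s=w/(1-w)$ and assume $\alpha\le w\le1-\rho/2$, so that $1+s\le2/\rho$. Think of the sample as an infinite sequence, and consider the shortest prefix with exactly $N_0$ points from $O$. Call these the *noise points*, and call the other points of the prefix *inliers*. The noise points are independent of the inliers, and their joint law does not depend on $w$.

We say that the inliers are *good* if every polynomial $g(x,u)$ of degree at most $8m$ satisfies
$$\Big|\frac1{N_0}\sum_{\text{inliers}}g(x,u_x)-s\,\mathrm Eg\Big|\le\gamma^{64m}(\mathrm Eg^2)^{1/2}, \tag{3}$$
with expectations under $P\times G$. The number of inliers has mean $sN_0$ and variance $s(1+s)N_0$. Take an orthonormal basis of these polynomials that contains the constant $1$. It has at most $(2n+1)^{8m}$ members, and for each the left side of (3) has second moment at most $(1+s)^2/N_0$. By Markov's inequality, the inliers are good with probability at least $0.99$. In that case the prefix has length at most $N$.

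For the rest of this section and the next, we assume that the run has kept this prefix, that the inliers are good, and that the anchor is a $(\gamma,B)$-estimate of the *target* $N(\mu,\Sigma+\sigma^2I)$. In the anchor's coordinates the target is $P_{y^*}$ for some $y^*\in\mathcal K$. Let
$$\Delta=y^*-y=(\Delta_b,\Delta_E).$$
In the coordinates of step (a) the target is $P_\theta$, where $\theta=(b,E)=(A\Delta_b,\ A\Delta_EA)$. Since $\|A^{\pm2}\|_{op}\le1.1$, we have $\|E\|_{op}\le3\gamma$ and $|\Delta|,|\theta|\le2.2B\le\sqrt L-1$. Let $F=P_\theta/G$.

Let $f_0$ be the output of the filter when it is run *on the noise points alone*.

**Lemma 2 (The filter ignores the Gaussian).** *For either kind of move,*
$$\|f-f_0-sF^{\le d}\|_2\le\Lambda^{-d}.$$
*Also $\|f_0\|_2\le\Lambda^{8d}$, and $\|f^{\le i}\|_2\le2(1+s)\Lambda^{8i}(4d/i)^{i/2}$ for $1\le i\le d$.*

*Proof.* Let $K=\Lambda^{16d}\le\gamma^{-64m}$. Split $\nu=\nu_0+\nu_1$ into noise and inliers. Then $\nu_0$ has mass $1$ and $\nu$ has mass at most $2(1+s)$. Both $s$ and $\|F\|_2$ are at most $e^d$. So (3), Cauchy–Schwarz and hypercontractivity give
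$$\int g^2d\nu_1\le C^d\|g\|_2^2\qquad(\deg g\le2d). \tag{4}$$

Let $\zeta=C^d/K$, and let $W_0$ be the optimal weights for $\nu_0$. By (4), the weights equal to $(1-\zeta)W_0$ on the noise and $1$ on the inliers are feasible for $\nu$. Their value is at most $\int(1-W_0)^2d\nu_0+2\zeta$.

On the other hand, the restriction of $W$ to the noise is feasible for $\nu_0$. Since $W_0$ is the nearest point to $1$ in a convex subset of $L^2(\nu_0)$,
$$\int(1-W)^2d\nu_0\ge\int(1-W_0)^2d\nu_0+\int(W-W_0)^2d\nu_0 .$$
Comparing the two bounds gives
$$\int(W-W_0)^2d\nu_0+\int(1-W)^2d\nu_1\le2\zeta .$$

Now let $\deg g\le d$ and $\|g\|_2=1$. Hölder's inequality and (2), applied to $g^2$, give
$$\int|W-W_0||g|\,d\nu_0\le\Big(\int|W-W_0|\,d\nu_0\Big)^{3/4}\Big(\int(W+W_0)g^4d\nu_0\Big)^{1/4}\le(2\zeta)^{3/8}(2K9^d)^{1/4}.$$
By (4), $\int(1-W)|g|\,d\nu_1\le(2\zeta C^d)^{1/2}$. By (3), $|\int g\,d\nu_1-s\langle F,g\rangle|\le C^d/K$. After enlarging $C$, the three errors sum to at most $C^dK^{-1/8}\le\Lambda^{-d}$. This proves the first claim.

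The bound on $f_0$ follows from Cauchy–Schwarz and (2). For the last claim, let $\deg g\le i$ and $p=\lfloor2d/i\rfloor\ge d/i$. Hölder's inequality and (2), applied to $g^p$, give $\int W|g|\,d\nu\le2(1+s)K^{1/2p}\|g\|_{2p}$. Now apply hypercontractivity. □

Next we bound the norm of $T_g$ for any $g\in L^2(G)$. This form is a restriction of the tensor of order $2j$ on $\mathbb R^{n+1}$ given by $2^{-j}\langle g,H[\prod_l v_l\cdot(A\xi,\omega)]\rangle$. Group its entries by the number $i$ of indices other than $n+1$. As $\omega^2\le j$ and $i!\le(2j)^i$,
$$|T_g|^2\le4^{-j}\sum_{i}\binom{2j}{i}\omega^{4j-2i}\|A\|_{op}^{2i}\,i!\,\|g^{=i}\|_2^2\le(2j)^{2j}\|g^{\le2j}\|_2^2. \tag{5}$$

Write $T=T_f$ and $T'=T_{f-f_0-sF^{\le d}}$, and abbreviate $T(V,\dots,V)$ to $T(V^j)$. Call a unit vector $V\in\mathcal S$ *visible* if $T\ne0$ and
$$|T(V^j)|\ge\lambda^j|T|\qquad\text{and}\qquad|T(V^j)|\ge4^jD^3|T'|. \tag{6}$$

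A large error is visible at every weight, because the noise is a positive measure.

**Lemma 3.** *If $|\theta|>B/3$, then $\Delta/|\Delta|$ is visible in a coarse move for some $j\in\{1,\dots,d/2\}$.*

*Proof.* Since $\omega=1$, we have $q_\Delta(\xi)=\theta(\xi)$. Let
$$F_d=\sum_{j\le d/2}H[\theta(\xi)^j]/j!,\qquad g=(\sqrt F)^{\le d/2}.$$
We apply Lemma 1 with $r=L^{30}$, for which $Cr^4|\theta|^2\le d$. Work in an eigenbasis of $E$, and let $\theta^+$ be obtained from $\theta$ by taking absolute values of entries. The series $\sum_{j>d/2}\theta(\xi)^j/j!$ contains only monomials of degree above $d/2$, and its coefficients are dominated by those of $e^{\theta^+(\xi)}$. Hence $\|F-F_d\|_2\le e^d\sum_{i>d/2}r^{-i}$.

By hypercontractivity, $\|\sqrt F-g\|_4\le e^d\sum_{i>d/2}(\sqrt3/r)^i$. Since $\|F-g^2\|_2\le\|\sqrt F-g\|_4\|\sqrt F+g\|_4$, we obtain
$$\|F-F_d\|_2\le L^{-10d},\qquad\|F-g^2\|_2\le L^{-10d}.$$

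Now $\langle f_0,g^2\rangle=\int W_0g^2d\nu_0\ge0$ and $\|f_0\|_2\le L^{8d}$. So $\langle f_0,F_d\rangle\ge-2L^{-2d}$. By Lemmas 2 and 1(a),
$$\langle f,F_d\rangle\ge s\|F\|_2^2-1\ge4s/\alpha-1\ge3(1+s).$$
The term $j=0$ of $F_d$ contributes at most $2(1+s)$. Therefore some $j\ge1$ has $T(\Delta^j)\ge(1+s)2^{-j}j!$. For $V=\Delta/|\Delta|$ this gives
$$T(V^j)\ge(1+s)\Big(\frac j{6\sqrt L}\Big)^j .$$
By (5) and Lemma 2, $|T|\le2(1+s)(4jdL^{16})^j$ and $|T'|\le(2j)^jL^{-d}$. Both inequalities in (6) follow, the second because $j\le d/2$ and $D\le e^L$. □

A small error in the covariance can be hidden by the noise, but only near one value of $s$. With $\omega=\sqrt m$, define
$$V_*=\begin{pmatrix}\Delta_E&-\Delta_EAb/\omega\\-(\Delta_EAb)^T/\omega&b^TEb/\omega^2\end{pmatrix},\qquad\text{so that}\qquad q_{V_*}(\xi)=\tfrac12(\xi-b)^TE(\xi-b).$$
Note that $|V_*-(0,\Delta_E)|\le m^{-1/2}$.

**Lemma 4.** *Suppose $\|E\|_{op}>\gamma/3$. There is a number $s^*$, determined by $P$, the noise points with their vectors $u_x$, and the state (anchor, $y$, $\sigma$), such that $V_*/|V_*|$ is visible in a fine move whenever $|s-s^*|\ge e^{-m}$.*

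*Proof.* Since $H$ commutes with translations,
$$T_F(V_*^m)=\mathrm E_{N(0,I+E)}\,H\big[(\tfrac12\xi^TE\xi)^m\big].$$
Expand the power in an eigenbasis of $E$, with eigenvalues $e_l$. The monomial $\prod_l(e_l\xi_l^2/2)^{m_l}$ contributes $\prod_l(e_l^2/2)^{m_l}(2m_l-1)!!$, which is nonnegative. Keeping only the pure power of the eigenvalue of largest absolute value,
$$T_F(V_*^m)\ge m!\,(\gamma^2/18)^m\ge(m\gamma^2/50)^m.$$

Let $s^*$ be the root of the affine function $s\mapsto T_{f_0}(V_*^m)+sT_F(V_*^m)$. By (5) and Lemma 2,
$$|T'|\le(2m\gamma^4)^m,\qquad|T|\le(mL\gamma^{-32})^m .$$
Let $V=V_*/|V_*|$, and recall that $|V_*|\le\sqrt L$. If $|s-s^*|\ge e^{-m}$, then
$$|T(V^m)|\ge\Big(\frac{m\gamma^2}{140\sqrt L}\Big)^m-|T'|\ge\Big(\frac{m\gamma^2}L\Big)^m,$$
and (6) follows. □

It matters that $\lambda$ does not deteriorate as $m$ grows. This is what allows $m$ to be much larger than the number of steps.

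## 4 The Expected Direction

Here we show that a random contraction of $T$ correlates with a visible direction, provided the random vectors lean toward it. Let $a=12/\lambda$. We say that $U_1,\dots,U_{j-1}$ are *tilted toward $V$* if they are drawn as follows. Pick $i$ uniformly from $\{0,\dots,j-1\}$. Draw the first $i$ of them from $N(0,I+a^2V\otimes V)$ and the rest from $N(0,I)$, independently.

**Lemma 5.** *Let $V$ be visible, and let $U_1,\dots,U_{j-1}$ be tilted toward $V$. Put $Y=T(U_1,\dots,U_{j-1},\cdot)$ and $Y'=T'(U_1,\dots,U_{j-1},\cdot)$. Then*
$$\text{(a)}\ \ \mathrm E\frac{|\langle V,Y\rangle|}{|Y|}\ge\frac\lambda{12},\qquad\qquad\text{(b)}\ \ \Pr\Big(|Y'|>\frac{|Y|}{\sqrt D}\Big)\le\frac2D .$$

*Proof.* A standard normal $z$ satisfies $\mathrm E|z+c|^{-1/2}\le2$ for every real $c$. Let $p(z_1,\dots,z_l)$ be affine in each of $l$ independent standard normals, with coefficient $c_*$ on $z_1\cdots z_l$. Integrating one variable at a time gives
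$$\mathrm E|p|^{-1/2}\le2^l|c_*|^{-1/2},\qquad\text{and hence}\qquad\mathrm E\ln|p|\ge\ln|c_*|-l\ln4. \tag{7}$$
We apply this to the $V$-coordinates of the $U$'s, with their other coordinates fixed.

(a) Let $\Phi_i=\mathrm E\ln|T(U_1,\dots,U_j)|$, where $i$ of the arguments have covariance $I+a^2V\otimes V$ and the others are standard. These numbers are finite by (7). Jensen's inequality gives $\Phi_0\le\ln|T|$, and (7) gives $\Phi_j\ge\ln|T(V^j)|+j\ln(a/4)$. By (6), $\Phi_j-\Phi_0\ge j\ln3\ge j$.

Given $j-1$ of the arguments, the value of $T$ is a centered normal variable. Its variance is $|Y|^2$ if the last argument is standard, and $|Y|^2+a^2\langle V,Y\rangle^2$ if not. By the symmetry of $T$,
$$\Phi_{i+1}-\Phi_i=\tfrac12\mathrm E\Big[\ln\Big(1+a^2\frac{\langle V,Y\rangle^2}{|Y|^2}\Big)\,\Big|\,i\Big]\le a\,\mathrm E\Big[\frac{|\langle V,Y\rangle|}{|Y|}\,\Big|\,i\Big].$$
Averaging over $i$ proves (a).

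(b) Fix $i$ and let $t=(1+a^2)^{i/2}$. Apply (7) to $\langle V,Y\rangle$, for which $c_*=tT(V^j)$. By Markov's inequality, $|Y|\ge4^{-j}D^{-2}t|T(V^j)|$ except with probability $1/D$. Also $\mathrm E|Y'|^2\le t^2|T'|^2$, so $|Y'|\le\sqrt D\,t|T'|$ except with probability $1/D$. Now use (6). □

Call a move *guided* if it is made in one of the following two ways.

* It is a coarse move with $j$ as in Lemma 3, and $U_1,\dots,U_{j-1}$ are tilted toward $\Delta/|\Delta|$.
* It is a fine move, and they are tilted toward $V_*/|V_*|$.

In both cases the sign in step (d) is taken to be that of $\langle\Delta,Z'\rangle$.

**Corollary 1 (Expected progress).** *Under the hypotheses of Lemma 3, or those of Lemma 4 with $|s-s^*|\ge e^{-m}$, the guided move decreases $|\Delta|^2$ by at least $2h^2$ in expectation.*

*Proof.* Adding the centered vector $U_0/\sqrt D$ cannot decrease the expected absolute value of a linear function. So in a coarse move, $\mathrm E|\langle\Delta,Z'\rangle|\ge\lambda|\Delta|/12\ge2h$. In a fine move $|V_*|\ge\|\Delta_E\|_{op}\ge\gamma/4$, and so
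$$\mathrm E|\langle\Delta,Z'\rangle|\ge\lambda\gamma/48-m^{-1/2}\ge2h .$$
In both cases $\mathrm E|Z'|^2\le2$. Projection onto the convex set $\mathcal K$ does not increase the distance to $y^*$. The expected change in $|\Delta|^2$ is therefore at most $-4h^2+2h^2$. □

## 5 The Likely Path

We now show that for most weights, a run made of guided moves rarely meets a cancellation. We then compare such a run with the actual algorithm. Both steps use a standard consequence of the data processing inequality: for probability measures $\mathbb P,\mathbb Q$ and an event $\mathcal E$,
$$\mathbb P(\mathcal E)\,\ln\frac1{\mathbb Q(\mathcal E)}\le KL(\mathbb P\|\mathbb Q)+\ln2. \tag{8}$$

**Theorem 1.** *Let $\alpha,\rho,\epsilon,\delta\in(0,\frac12]$. For every Gaussian $P$ satisfying (1) and every distribution $O$, there is a set $\mathcal X\subseteq[0,1]$ of measure at most $\rho$, independent of $\delta$, with the following property. For every $w\in[\alpha,1]\setminus\mathcal X$, given samples from $M_w$, the algorithm finds with probability at least $1-\delta$ a list containing an $(\epsilon,\,3\sqrt{\ln(4/\alpha)})$-estimate of $P$. The time, sample size and list size are at most*
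$$\exp\Big(\big(\ln(n\kappa/\alpha\rho)+1/\epsilon\big)^{O(1)}\Big)\ln(1/\delta).$$

*Proof.* We put the weights above $1-\rho/2$ in $\mathcal X$, and consider the others.

*The guided run.* This run keeps the prefix specified in Section 3. At each step it acts as follows.

1. If $|\theta|>B/3$, it makes a guided coarse move.
2. Otherwise, if $\|E\|_{op}>\gamma/3$, it makes a guided fine move. If $|s-s^*|<e^{-m}$ it halts instead, and we say that it is *stuck*.
3. Otherwise it cools.

We check that the anchor is always a $(\gamma,B)$-estimate of the target. This holds at the start, by the choice of $L$. At a cooling step, let $S$ and $\hat S$ be the covariances of the target and the current estimate. The same matrix $cI$ is subtracted from both, and $cI\preceq S/2\preceq\frac23\hat S$. (For the step from $\sigma^2=1$ to $0$ this uses $\Sigma\succeq I$.) Thus $\hat S-cI\succeq\hat S/3$, and both error norms grow by a factor of at most $3$.

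So Sections 3 and 4 apply at every step. If the guided run produces an output, it is a $(\gamma/3,B/3)$-estimate of $P$.

There are $L+2$ values of $\sigma$, and each begins with $|\Delta|\le B$. By Corollary 1, the expected number of moves is at most $(L+2)B^2/2h^2$. The run therefore uses up its $R$ steps with probability at most $0.01$.

*A run that does not know $s$.* Consider a guided move. Let $Y_0$ and $Y_1$ be the contractions of $T_{f_0}$ and $T_F$ with $U_1,\dots,U_{j-1}$. Then
$$Y=Y_0+sY_1+Y'.$$
Choose, by a fixed rule, a plane through the origin containing $Y_0$ and $Y_1$. Choose also a $1/\sqrt D$-net $\mathcal N$ of its unit circle, with $|\mathcal N|\le C\sqrt D$. By Lemma 5(b), $Y/|Y|$ lies within $3/\sqrt D$ of $\mathcal N$ except with probability $2/D$. It always lies within distance $2$. Hence
$$\mathrm E\,\mathrm{dist}(Y/|Y|,\mathcal N)^2\le C/D. \tag{9}$$

Define a process $\mathbb Q$ that draws the noise points, with their vectors $u_x$, and then follows the rules of the guided run with three changes.

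* It never halts for being stuck.
* In a coarse move it chooses $j$ uniformly.
* It draws $Z$ from $N(c,I/D)$, with $c$ uniform in $\mathcal N$.

This process uses only $P$ and the noise points, so *it does not depend on $s$*.

Let $\mathcal E_s$ be the event that the process reaches a state that calls for a fine move and has $|s-s^*|<e^{-m}$. Each trajectory determines at most $R$ numbers $s^*$. By Fubini's theorem,
$$\int\mathbb Q(\mathcal E_s)\,ds\le2Re^{-m}.$$
So $\mathbb Q(\mathcal E_s)\le e^{-m/2}$ for all $s$ outside a set of measure $2Re^{-m/2}\le\rho/2$. Add the corresponding weights to $\mathcal X$. As $w=s/(1+s)$ is a $1$-Lipschitz function of $s\ge0$, the measure of $\mathcal X$ is at most $\rho$.

*The guided run is rarely stuck.* Fix $w\notin\mathcal X$ and any good set of inliers. Let $\mathbb P$ be the joint law of the noise points and of the choices $(j,U_1,\dots,U_{j-1},Z)$ of the guided run. Stop both $\mathbb P$ and $\mathbb Q$ when $\mathcal E_s$ occurs.

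The noise points have the same law under both. Given the past, the choice of $j$ contributes at most $\ln m$ to the divergence, and $U_1,\dots,U_{j-1}$ contribute nothing. Given these, $Z$ has law $N(Y/|Y|,I/D)$ under $\mathbb P$, and so contributes at most
$$\ln|\mathcal N|+\tfrac D2\,\mathrm{dist}(Y/|Y|,\mathcal N)^2 .$$
By (9) and the chain rule, $KL(\mathbb P\|\mathbb Q)\le CRL$. Then (8) gives
$$\mathbb P(\mathcal E_s)\le\frac{2(CRL+1)}m\le0.01 .$$

Thus, given good inliers, the guided run fails with probability at most $0.02$. By Markov's inequality, with probability at least $0.95$ the data are such that the inliers are good and the guided run succeeds on these data with probability at least $1/2$.

*Removing the guide.* Fix such data. The actual algorithm keeps the right prefix with probability $1/N$; condition on this. Each tilted vector has divergence at most $a^2/2$ from a standard one. The divergence of the guided run from an actual run is therefore at most
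$$R\big(\ln3+\ln m+\ln2+ma^2/2\big)=L^{O(1)}.$$
By (8), an actual run outputs a $(\gamma/3,B/3)$-estimate with probability at least $\exp(-L^{O(1)})$. So $\exp(L^{O(1)})$ runs succeed with overall probability at least $0.9$. Repeat with $O(\ln(1/\delta))$ independent samples and merge the lists. □

## 6 After the Search: Shortening the List

Many candidates that are nearly disjoint cannot all account for an $\alpha$ fraction of the data. This lets us discard candidates until few distinct ones remain.

**Theorem 2.** *Let $\alpha,\rho,\delta\in(0,\frac12]$. There is an algorithm, running in time $\exp(\ln^{O(1)}(n\kappa/\alpha\rho))\ln(1/\delta)$, with the following guarantee. For every Gaussian $P$ satisfying (1), every distribution $O$, and every $w\in[\alpha,1]$ outside a set of measure at most $\rho$, it outputs from samples of $M_w$ at most $4/\alpha$ Gaussians. With probability at least $1-\delta$, one of them has overlap at least $\alpha^C$ with $P$.*

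*Proof.* Take the list of Theorem 1 with $\epsilon=1/10$ and failure probability $\delta/2$. Let $P^*$ be the estimate it promises. By Lemma 1(a) and Cauchy–Schwarz, there is $\chi=\alpha^{-O(1)}$ such that for every set $S$,
$$P(S)^2\le\chi P^*(S),\qquad P^*(S)^2\le\chi P(S). \tag{10}$$

Let $k=\lceil4/\alpha\rceil$ and $\tau=1/(32\chi k)$. Estimate all overlaps between candidates to within $\tau/2$ by simulation. Join two candidates by an edge if the estimate exceeds $\tau$. Then repeat the following.

(a) Find a maximal independent set. If it has fewer than $k$ members, output it.

(b) Otherwise take $k$ of its members, $P_1,\dots,P_k$. Partition $\mathbb R^n$ into cells $S_l$ on which $P_l$ has the largest density. Using fresh samples, estimate each $M_w(S_l)$ to within $\alpha/5$. Delete the candidate with the smallest estimate.

Within the stated time, all the estimates can be made correct with probability $1-\delta/2$. In step (b), some cell has mass at most $1/k\le\alpha/4$. If $P_l=P^*$, then
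$$P^*(S_l^c)\le\sum_{l'\ne l}\mathrm{ov}(P_l,P_{l'})\le2k\tau .$$
So $P(S_l^c)\le1/4$ by (10), and $M_w(S_l)\ge3\alpha/4$. Hence $P^*$ is never deleted.

By maximality, some output $\hat P$ has $\mathrm{ov}(P^*,\hat P)\ge\tau/2$. Let $S=\{P\le\hat P\}$, so that $\mathrm{ov}(P,\hat P)=P(S)+\hat P(S^c)$. By (10),
$$\tau/2\le P^*(S)+\hat P(S^c)\le2\sqrt{\chi\,\mathrm{ov}(P,\hat P)} .$$
Thus $\mathrm{ov}(P,\hat P)\ge\tau^2/16\chi=\alpha^{O(1)}$. □

The first application is to mixtures of non-spherical Gaussians with noise. No separation is assumed, and the noise may outweigh all the Gaussians together.

**Corollary 2.** *Let $F_0$ be any distribution, and let $F_1,\dots,F_k$ be Gaussians whose parameters satisfy (1). Let $(p_0,\dots,p_k)$ be any probability vector, and let $\rho\le1/(k+1)$. Draw $t_i$ independently and uniformly from $[p_i,p_i+\rho]$, and put $w_i=t_i/\sum_lt_l$. From samples of $\sum_iw_iF_i$, in time $\exp(\mathrm{polylog}(n\kappa/\alpha\rho\delta))$, one can find at most $4/\alpha$ Gaussians such that, with probability at least $1-\delta$, every $F_i$ with $i\ge1$ and $w_i\ge\alpha$ has overlap at least $\alpha^C$ with one of them.*

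*Proof.* Fix $i\ge1$ and condition on the other $t_l$. This fixes the normalized mixture $O$ of the other components. Their sum $t$ is at least $\rho\delta/4k$, except with probability $\delta/4k$. The weight $w_i=t_i/(t_i+t)$ has density at most $4/(t\rho)$. So it falls in a given set of measure $(\rho\delta/8k)^2$ with probability at most $\delta/4k$.

Apply Theorem 1 with this measure and failure probability $\delta/4k$, and take a union bound over $i$. The pruning in Theorem 2, run with failure probability $\delta/4$, retains the estimates of all these $F_i$ at once. □

The second application is to list-decodable linear regression.

**Corollary 3.** *Let $P$ be the law of $(x,\ \beta\cdot x+\eta z)$, where $x\sim N(0,I)$ and $z\sim N(0,1)$ are independent, $|\beta|\le1$ and $\eta_0\le\eta\le1$. Let $O$ be arbitrary. For all $w\ge\alpha$ outside a set of measure $\rho$, in time $\exp(\mathrm{polylog}(n/\alpha\rho\eta_0))$ and with probability $0.99$, one can find both of the following:*

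* *a list containing some $\hat\beta$ with $|\hat\beta-\beta|\le\eta/100$;*
* *a list of at most $4/\alpha$ vectors containing some $\hat\beta$ with $|\hat\beta-\beta|\le\alpha^{-O(1)}\eta$.*

*Proof.* After scaling, (1) holds with $\kappa=9/\eta_0^2$. The variance of $P$ along $(-\beta',1)$ is $\eta^2+|\beta-\beta'|^2$. For each candidate Gaussian, output the $\beta'$ that minimizes the candidate's variance along $(-\beta',1)$. If all the candidate's variances are within a factor $c$ of those of $P$, then $|\hat\beta-\beta|^2\le(c^2-1)\eta^2$.

Theorem 1 provides $c=1+O(\epsilon)$, which gives the first list. Overlap cannot decrease under projection, and two univariate Gaussians with overlap $\tau$ have variance ratio $O(\tau^{-4})$. So Theorem 2 provides $c=\alpha^{-O(1)}$, which gives the second. □

## 7 Remarks

The order of the choices is essential. The noise may depend on $P$ and on the approximate value of $w$, but it must be fixed before the exact value is. The example in Section 1.2 shows that the exceptional set in Theorem 1 cannot be removed. The lower bounds of [11, 12] are consistent with our results, because their instances are built to match moments at a specified weight.

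The power of the logarithm in our running time is very large. The algorithm locates the source of the hardness, but it is not practical, and for constant $\alpha$ the algorithm of [17] is faster. We do not know whether almost every weight admits an algorithm polynomial in $n$, $1/\alpha$ and $1/\rho$. Nor do we know whether the dependence on $\kappa$ can be made polynomial in $\log\kappa$.

Lemma 2 and the information bound in Section 5 use little about the Gaussian beyond moment inequalities, while Lemmas 3 and 4 use its exact form. It would be interesting to find substitutes for these two lemmas for affine images of other distributions, such as the cubes considered in [23].
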